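# Polynomial conditioning of randomly perturbed vector-valued Chebyshev approximation on the interval and the circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best uniform approximation of an $\mathbb R^d$-valued function $f$ by algebraic polynomials on an interval (with coordinate degrees differing by at most one), by trigonometric polynomials, and by complex polynomials on the unit circle. Only $f$ is perturbed, by random noise of finite smoothness. For Hölder data we prove that, with high probability, the strong uniqueness constant ($d=1$) and the strict uniqueness constant (Euclidean norm) are at least inverse polynomial in the degree, in $d$, and in the parameters of the data and the noise. For the Euclidean norm and $C^q$ data, $q\ge 9$, with Gaussian noise of matching smoothness, the Kuhn-Tucker equations have a polynomially bounded inverse Jacobian. Discretization followed by Newton's method then reaches accuracy $\varepsilon$ after polynomially many real operations plus $O(\log\log(1/\varepsilon))$ Newton steps. For almost every function of the respective smoothness, in the sense of prevalence, these bounds hold for all large degrees. For a Baire-generic function the uniqueness constants decay arbitrarily fast along a subsequence.

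**Keywords and phrases:** vector-valued approximation, semi-infinite optimization, strong and strict uniqueness, smoothed analysis, prevalence

**Mathematics Subject Classification:** 41A50, 41A52, 65D15, 90C34

## 1 Introduction

Let $T$ be the interval $[0,1]$ or the circle $\mathbb R/\mathbb Z$. Let $|\cdot|$ be a $p$-norm on $\mathbb R^d$, $1\le p\le\infty$, and put $\|f\|=\max_{t\in T}|f(t)|$. Write $\Pi_n$ for the real polynomials of degree at most $n$. For $n\ge1$, let $U=U_n$ be one of the following spaces.

- **(a)** $T=[0,1]$ and $U=\Pi_{n_1}\times\dots\times\Pi_{n_d}$, with all $n_m\in\{n-1,n\}$.
- **(b)** $T=\mathbb R/\mathbb Z$, and $U$ consists of the trigonometric polynomials of degree at most $n$ with coefficients in $\mathbb R^d$.
- **(c)** $T=\mathbb R/\mathbb Z$, $\mathbb R^2=\mathbb C$, $p=2$, and $U$ consists of the complex polynomials of degree at most $n$ in $z=e^{2\pi it}$.

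We consider the problem

$\mathcal A$: given $f\in C(T,\mathbb R^d)$, find $u\in U$ with $\|f-u\|=\rho(f):=\min_{v\in U}\|f-v\|$.

It is equivalent to the semi-infinite program

$\mathcal P$: minimize $\rho$ subject to $u\in U$ and $|f(t)-u(t)|\le\rho$ for all $t\in T$.

A solution $u$ is *strongly unique* with constant $\gamma>0$ if $\|f-u-v\|\ge\rho(f)+\gamma\|v\|$ for all $v\in U$. We call it *strictly unique* with constant $\gamma$ if $\|f-u-v\|^2\ge\rho(f)^2+\gamma\|v\|^2$ for all $v\in U$. By Newman and Shapiro [15], the first property holds in real Haar spaces and the second in complex ones.

Still [21] solves $\mathcal P$ by the two-phase method of semi-infinite programming (cf. [10]): a discretized problem supplies a starting point for Newton's method on the Kuhn-Tucker equations. In most of his examples the second phase broke down, because the solution was non-unique or nearly so. He observes that the density theorems for strong uniqueness of Blatt [3] and Spagl [19] say little about what happens in practice, since a topologically large set may be thin. He also indicates, without proof, that transversality [12] makes the Kuhn-Tucker Jacobian generically nonsingular. Nonsingularity does not tell us how fine the discretization must be. The question left open is whether a typical problem is *well conditioned* as the degree grows.

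Even for $d=1$, the dependence of $\gamma$ on $n$ is an old problem, going back to Poreda [16] and Henry and Roulier [9]; see [1] and the survey [14]. Gehlen [8] proved that $\liminf_n\gamma=0$ for every non-polynomial $f$. The order of $\gamma$ is known for special classes of functions, while the general effective lower bounds are exponentially small in $n$ (see [18] and the work of Kohlenbach discussed there).

We answer the question for (a)–(c) in the framework of smoothed analysis [20]. Polynomial smoothed bounds for linear and semidefinite programs, such as [7] and [22], perturb the constraint matrices. The qualitative theory of [6] also perturbs the objective. Neither is available in $\mathcal A$, where the space $U$ and the objective are fixed. To our knowledge, no polynomial bound for typical $f$ was known, even for $d=1$.

The main idea is the following. A random $f$ isolates the solution of the dual problem, as in the isolation arguments of discrete optimization (cf. [2]). On the other hand, suppose that some polynomial of norm one were tiny in the mean over the weighted extremal points. Multiplying the dual solution by a Cauchy kernel would then produce a second, almost optimal, dual solution. This use of division by a linear factor is borrowed from weighted approximation (cf. de Branges [4]).

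Section 2 bounds the uniqueness constants (Theorem 1). Section 3 bounds the inverse Jacobian (Theorem 2) and the cost of the two-phase method (Theorem 3). Section 4 compares measure with category (Theorem 4).

## 2 Uniqueness constants of perturbed problems

For $q\in\mathbb N$ put $\|f\|_{C^q}=\max_{j\le q}\|f^{(j)}\|$. For $0<\beta\le1$ put
$$\|f\|_\beta=\|f\|+\sup_{t\ne t'}\frac{|f(t)-f(t')|}{\operatorname{dist}(t,t')^\beta},$$
and let $\|f\|_{C^q}=\|f\|_q$ when $0<q<1$. Throughout, $\beta=\min\{q,1\}$.

Let $\mathcal H$ be $C^\infty(T,\mathbb R^d)$ in cases (a) and (b), and the space of all complex polynomials in $z$ in case (c). The function $f$ is drawn from a Borel probability measure $\mathbb P$ on $C(T,\mathbb R^d)$ satisfying the following condition.

**C1:** For some $q\in(0,1)\cup\mathbb N$, some integer $r\ge q$ and some $M\ge1$,
$$\mathbb E\|f\|_{C^q}\le M,\qquad |\mathbb P(B+h)-\mathbb P(B)|\le M\|h\|_{C^r}$$
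for all Borel sets $B$ and all $h\in\mathcal H$.

The sets occurring below lie in the $\sigma$-algebra generated by the analytic sets. They are therefore universally measurable, and C1 applies to them as well.

**Example.** Let $q\in\mathbb N$, $f_0\in C^q(T,\mathbb R^d)$ and $\sigma>0$. Put
$$f=f_0+\sigma\xi,\qquad \xi(t)=\sum_{j\ge0}(1+j)^{-q-1}\Big(a_j\cos\frac{2\pi jt}{\varpi}+b_j\sin\frac{2\pi jt}{\varpi}\Big),\tag{1}$$
with independent standard Gaussian vectors $a_j,b_j$. Here $\varpi=2$ in (a) and $\varpi=1$ in (b). In (c) take $\xi=\sum_{j\ge0}(1+j)^{-q-1}a_jz^j$ with complex Gaussian $a_j$, so that analytic data remain analytic.

The series converges almost surely in $C^q$, and $\mathbb E\|\xi\|_{C^q}\le C_qd$ (see [13]). Translating a standard Gaussian sequence by $x\in\ell^2$ changes probabilities by at most $\|x\|_{\ell^2}$. By Parseval's identity, applied in (a) to a periodic extension of $h$, condition C1 holds with
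$$r=q+1,\qquad M=\|f_0\|_{C^q}+C_q\,d\,(\sigma+\sigma^{-1}).$$
Similarly, Brownian motion with a Gaussian starting point satisfies C1 with $q=1/3$ and $r=1$.

**Conventions.** Fix $L\ge\max\{2,d,n,M\}$. The letter $C$ denotes constants depending only on $q$ and $r$, and $a\lesssim b$ means $a\le L^Cb$. Replacing $L$ by a fixed power, we may assume in the proofs that $L$ exceeds any given constant of this kind. We have $D:=\dim U\le3L^2$. The inequalities of Markov and Bernstein give
$$\|v^{(j)}\|\le(2\pi n^2)^j\|v\|\qquad(v\in U).\tag{2}$$

Let $|\cdot|_*$ be the dual norm. Let $\mathcal D$ be the set of $\mathbb R^d$-valued measures $\nu$ on $T$ that annihilate $U$ and have total variation at most $1$ with respect to $|\cdot|_*$. Then $\nu(f)\le\rho(f)$ for all $\nu\in\mathcal D$. If $f\notin U$, equality holds for some measure
$$\mu=\sum_{i=1}^k\lambda_iy_i\delta_{t_i}\in\mathcal D,\qquad k\le D+1,\quad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad|y_i|_*=1,$$
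with distinct points $t_i$ (see [17]). We call every such $\mu$ a *dual solution* and write $\lambda=\sum\lambda_i\delta_{t_i}$. If $u$ is a best approximation and $E=f-u$, then $y_i\cdot E(t_i)=\rho:=\rho(f)$ for all $i$.

**Theorem 1** *Assume C1. With probability at least $1-1/L$, we have $\rho\ge L^{-C}$ and every dual solution satisfies*
$$\int|v|\,d\lambda\ge L^{-C}\|v\|\qquad\text{for all }v\in U.\tag{3}$$
*On this event, a best approximation $u$ has the following properties.*

*(i) If $d=1$, then $\|f-u-v\|\ge\rho+L^{-C}\|v\|$ for all $v\in U$.*

*(ii) If $1<p<\infty$ and $\kappa=\max\{2,p\}$, then*
$$\|f-u-v\|^\kappa\ge\rho^\kappa+c_p\big(L^{-C}\|v\|\big)^\kappa\qquad\text{for all }v\in U,$$
*where $c_p>0$ depends only on $p$.*

We need three lemmas. The first contains our only uses of the translation bound in C1. Put
$$\Delta(f,h)=\rho(f+h)+\rho(f-h)-2\rho(f)\ge0.$$

**Lemma 1** *Let $h\in\mathcal H$ and $a>0$.*

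*(i) If $B\cap(B+sh)=\emptyset$ for all $s\ge a$, then $\mathbb P(B)\le Ma\|h\|_{C^r}$.*

*(ii) $\mathbb E\,\Delta(f,h)\le2M\|h\|\,\|h\|_{C^r}$.*

**Proof:** (i) The set $B'=\bigcup_{j\ge0}(B+jah)$ is the disjoint union of $B$ and $B'+ah$. Hence $\mathbb P(B)=\mathbb P(B')-\mathbb P(B'+ah)$.

(ii) The function $Y(f)=\rho(f+h)-\rho(f)$ is bounded in modulus by $\|h\|$, and $\Delta(f,h)=Y(f)-Y(f-h)$. Apply C1 to the sets $\{Y>x\}$ and integrate over $|x|\le\|h\|$. $\square$

There is $h\in\mathcal H$ with $\rho(h)\ge1$ and $\|h\|_{C^r}\lesssim1$. In the three cases we may take the Chebyshev polynomial $T_{n+1}(2t-1)e_1$, the function $\cos(2\pi(n+1)t)e_1$, and $z^{n+1}$. As $\rho$ is a seminorm, Lemma 1(i) applies to $B=\{\rho<\varepsilon\}$ with $a=2\varepsilon$. Together with Markov's probability inequality, this gives a constant $C$ for which
$$G_0=\{f:\ \|f\|_{C^q}\le L^3,\ \rho(f)\ge L^{-C}\}$$
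has probability at least $1-2L^{-2}$. Since $\|u\|\le2\|f\|$, inequality (2) yields
$$1\lesssim\rho\lesssim1,\qquad\|E\|_{C^q}\lesssim1,\qquad\|E/\rho\|_\beta\lesssim1\qquad(f\in G_0).\tag{4}$$

**Lemma 2** *For $0<\varepsilon\le1$ there are $b_1,\dots,b_J\in\mathcal H$, with $J$ and all $\|b_l\|_{C^r}$ at most $(L/\varepsilon)^C$, having the following property. If $\|h\|_\beta\le1$ and $Z\subset T$ has at most $D+1$ points, then some $\tilde h=\sum x_lb_l$ with real $|x_l|\le1$ satisfies $\|\tilde h\|\le1$ and $|h-\tilde h|\le\varepsilon$ on $Z$.*

**Proof:** In (a) and (b), take a standard smooth partition of unity $(\chi_l)$ whose supports have diameter at most $\varepsilon^{1/\beta}$. Put $\tilde h=\sum h(\tau_l)\chi_l$ with $\tau_l\in\operatorname{supp}\chi_l$. The family consists of the functions $\chi_le_m$.

In (c) we adapt Fatou's construction of peak functions. Let $h_1$ be a Fejér mean of $h$, of degree $m\le(L/\varepsilon)^C$, with $\|h-h_1\|\le\varepsilon/3$. Let $\zeta_1,\dots,\zeta_k$ be the points of $Z$ on the unit circle. Put $\theta=1-\varepsilon/(6km)$ and
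$$H(z)=\frac1k\sum_{i=1}^k\frac{\zeta_i+\theta z}{\zeta_i-\theta z},\qquad\Gamma=\frac{H-1}{H+1}.$$
On the closed disc, $\operatorname{Re}H>0$, so $|\Gamma|\le1$ and $|\Gamma'|\le4(1-\theta)^{-2}$. Moreover $\Gamma(0)=0$ and
$$|1-\Gamma(\zeta_i)|\le2k(1-\theta)=\varepsilon/(3m).$$
Thus $h_2=\Gamma^mh_1$ is analytic in the disc, is bounded by $1$, and differs from $h_1$ by at most $\varepsilon/3$ on $Z$. Its Lipschitz constant on $T$ is at most $(L/\varepsilon)^C$. Take for $\tilde h$ a Fejér mean of $h_2$, of degree at most $(L/\varepsilon)^C$, with error at most $\varepsilon/3$. The family consists of the monomials $z^l$ and $iz^l$ up to this degree. $\square$

The next lemma says that a substantial change of the weights of a dual solution destroys its orthogonality to $U$.

**Lemma 3** *Fix $0<\varepsilon\le1$. Outside a set of probability $L^{-2}$, every $f\in G_0$ has the following property. Let $\mu$ be a dual solution. Let $\psi:\operatorname{supp}\lambda\to[-1,1]$ have Lipschitz constant at most $1/\varepsilon$, and suppose that $\int\psi\,d\lambda=0$ and $\int\psi^2d\lambda\ge\varepsilon$. Then*
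$$x:=\sup\{|\mu(\psi v)|:\ v\in U,\ \|v\|\le1\}\ge(\varepsilon/L)^C.$$

**Proof:** Extend $\psi$ to $T$ with the same bounds and put $h=\psi E/\rho$. By (4), $\|h\|_\beta\le A$ with $A=L^C/\varepsilon$. Take the family $b_1,\dots,b_J$ of Lemma 2 for the accuracy $\varepsilon/(4A)$.

By Lemma 1(ii) there is $A'=(L/\varepsilon)^C$ such that, for each fixed $s>0$,
$$\sum_l\Delta(f,sb_l)\le A's^2\tag{5}$$
with probability at least $1-L^{-2}$. We take $s=\varepsilon/(8AA')$ and assume (5). We may also assume that $x\le\varepsilon/(8A)$.

By the Hahn-Banach theorem, some measure $\zeta$ of norm $x$ agrees with $\psi\mu$ on $U$. The measure $(1+\psi)\mu$ has norm $1$, so
$$\nu=\frac{(1+\psi)\mu-\zeta}{1+x}\in\mathcal D,\qquad\nu(f)=\nu(E)\ge\rho\,\frac{1-x}{1+x}\ge\rho-2\rho x.$$

Lemma 2 provides $\tilde h=\sum x_lb_l$ with $|x_l|\le A$, $\|\tilde h\|\le A$ and $|h-\tilde h|\le\varepsilon/4$ on $\operatorname{supp}\lambda$. Since $\mu(\psi h)=\int\psi^2d\lambda\ge\varepsilon$, we get
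$$(\nu-\mu)(\tilde h)=\frac{(\psi\mu-\zeta-x\mu)(\tilde h)}{1+x}\ge\frac{3\varepsilon/4-2Ax}{2}\ge\frac\varepsilon4.$$
Consequently $\sum_l|(\nu-\mu)(b_l)|\ge\varepsilon/(4A)$.

On the other hand, add the inequalities $\rho(f\pm sb_l)\ge\nu(f\pm sb_l)$ and $\rho(f\mp sb_l)\ge\mu(f\mp sb_l)$. This gives
$$s\,|(\nu-\mu)(b_l)|\le2\rho x+\Delta(f,sb_l).$$
Summing over $l$ and using (5), we obtain $\varepsilon/(4A)\le2\rho xJ/s+\varepsilon/(8A)$. Hence $x\ge s\varepsilon/(16AJ\rho)\ge(\varepsilon/L)^C$. $\square$

**Proof of Theorem 1:** Let $f\in G_0$ and let $\mu$ be a dual solution. For $\tau\in T$ put
$$g(t)=\frac1{t-\tau}\quad\text{in (a)},\qquad g(t)=\cot\pi(t-\tau)=i\,\frac{z+e^{2\pi i\tau}}{z-e^{2\pi i\tau}}\quad\text{in (b), (c)}.$$
In each case $g$ is real, and $g\,(v-v(\tau))\in U$ for all $v\in U$.

Put $\ell=1/(8\pi n^2(D+2))$ and suppose that $\operatorname{dist}(\tau,\operatorname{supp}\lambda)\ge\ell$. For $t,t'\in\operatorname{supp}\lambda$ we then have
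$$|g(t)|\le\ell^{-1},\qquad\operatorname{dist}(t,t')\le|g(t)-g(t')|\le\ell^{-2}\operatorname{dist}(t,t').$$

We first bound the Cauchy transform $F=\sum\lambda_ig(t_i)y_i\in\mathbb R^d$ from below. Since $\mu$ annihilates constants, every $t'\in T$ satisfies
$$\rho=\sum_i\lambda_iy_i\cdot(E(t_i)-E(t'))\le\|E\|_\beta\Big(\int\operatorname{dist}(t,t')^2d\lambda(t)\Big)^{\beta/2}.$$
Put $\psi=\frac\ell2\big(g-\int g\,d\lambda\big)$. By (4),
$$\int\psi^2d\lambda=\frac{\ell^2}8\iint(g(t)-g(t'))^2\,d\lambda\,d\lambda\ge\frac{\ell^2}8\iint\operatorname{dist}(t,t')^2\,d\lambda\,d\lambda\gtrsim1.$$
So $\psi$ satisfies the hypotheses of Lemma 3 with some $\varepsilon=L^{-C}$ that is independent of $f$, $\mu$ and $\tau$. We discard the exceptional set of that lemma. For $v\in U$ the division property gives $\mu(\psi v)=\frac\ell2F\cdot v(\tau)$. Therefore
$$|F|_*\gtrsim1\qquad\text{whenever }\operatorname{dist}(\tau,\operatorname{supp}\lambda)\ge\ell.\tag{6}$$

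Now let $v\in U$ with $\|v\|=1$. By (2), $|v|\ge1/2$ on an interval of length $1/(4\pi n^2)$. This interval contains a point $\tau$ at distance at least $\ell$ from the at most $D+1$ points $t_i$. Choose a unit vector $e$ with $F\cdot e=|F|_*$.

In (a) and (b) put $\hat v=(y\cdot v)e$, where $|y|_*=1$ and $y\cdot v(\tau)=|v(\tau)|$. In (c) let $\hat v$ be $v$ times the unimodular constant for which $\hat v(\tau)=|v(\tau)|e$. In all cases
$$|\hat v|\le|v|,\qquad\hat v(\tau)=|v(\tau)|e,\qquad g\,(\hat v-\hat v(\tau))\in U.$$
In (a), the last property uses $n_m\ge n-1$. It follows that
$$\tfrac12|F|_*\le F\cdot\hat v(\tau)=\mu(g\hat v)\le\ell^{-1}\int|v|\,d\lambda.$$
With (6) this proves (3), with probability at least $1-3L^{-2}$.

(i) Since $\sum\lambda_iy_iv(t_i)=0$, some index satisfies $-y_iv(t_i)\ge\frac12\int|v|\,d\lambda$. Evaluate $E-v$ at this point.

(ii) For the $p$-norm we have
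$$|x+x'|^\kappa\ge|x|^\kappa+\kappa|x|^{\kappa-1}\,y\cdot x'+c_p|x'|^\kappa,$$
where $y$ is the norming functional of $x$ (see [23]). Take $x=E(t_i)$ and $x'=-v(t_i)$, and average with the weights $\lambda_i$. The linear term vanishes, and Jensen's inequality together with (3) finishes the proof. $\square$

**Remark.** The Haar property together with a Markov inequality would not suffice. Let $U=\operatorname{span}\{t+\varepsilon\}$ on $[0,1]$, with $0<\varepsilon\le1/10$, and let $f$ be within $1/10$ of $1-t$ in $C^1$. The error of $c(t+\varepsilon)$ is within $3\varepsilon$ of $\rho(f)$ for every $c\in[0,1/2]$. Thus the uniqueness constants are $O(\varepsilon)$ on a fixed open set of data.

## 3 The Kuhn-Tucker equations and the numerical method

In this section $p=2$, and C1 holds with an integer $q$ satisfying
$$3q>2r+6.\tag{7}$$
For the Gaussian model (1), this means $q\ge9$.

Write $u(c,\cdot)=\sum c_ju^j$, where $(u^j)$ is the coordinatewise Chebyshev basis in (a), the coordinatewise Fourier basis in (b), and the basis $z^l,iz^l$ in (c). Then $|c|\lesssim\|u(c,\cdot)\|\lesssim|c|$. With $\varphi(c,t)=|f(t)-u(c,t)|$, the Kuhn-Tucker equations of $\mathcal P$ are
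$$\begin{aligned}
\sum_{i=1}^k\lambda_i\nabla_c\varphi(c,t_i)&=0,&\qquad\sum_{i=1}^k\lambda_i&=1,\\
\varphi(c,t_i)-\rho&=0\quad(1\le i\le k),&\qquad\partial_t\varphi(c,t_i)&=0\quad(t_i\notin\partial T).
\end{aligned}\tag{8}$$
Here $\partial T=\{0,1\}$ in (a), and $\partial T=\emptyset$ otherwise. The unknowns are $c$, $\rho$, the $\lambda_i$ and the interior points $t_i$.

Let $G$ be the set of $f\in G_0$ for which all dual solutions satisfy (3), so that $\mathbb P(G)\ge1-3L^{-2}$. For $f\in G$ the best approximation is unique, and we define
$$S(t)=\rho^2-|E(t)|^2\ge0,\qquad Z=\{t\in T:S(t)=0\}.$$
From now on, $A=L^C$ denotes a fixed bound for $\|S\|_{C^q}$ on $G$.

**Theorem 2** *Let $p=2$, and assume C1 and (7). With probability at least $1-1/L$, we have $f\in G$ and the following statements hold.*

*(i) The dual solution is unique, its support is all of $Z$, and every $\lambda_i\ge L^{-C}$. Distinct points of $Z\cup\partial T$ are at least $L^{-C}$ apart.*

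*(ii) $S(t)\ge L^{-C}\operatorname{dist}(t,Z)^2$ on $T$. Moreover $S''\ge L^{-C}$ on $Z\setminus\partial T$, and $|S'|\ge L^{-C}$ on $Z\cap\partial T$.*

*(iii) The Jacobian of (8) at the solution has an inverse of norm at most $L^C$.*

We need localized perturbations.

**Lemma 4** *Let $0\le j\le r$, $\tau\in T$, $0<R\le1/4$, $0<\eta\le1/2$ and $|e|=1$. There is $h\in\mathcal H$ with $h(t)=(t-\tau)^je+O(|t-\tau|^{j+1})$ near $\tau$, such that*
$$|h(t)|\le\operatorname{dist}(t,\tau)^j\ \text{ on }T,\qquad|h(t)|\le\eta\ \text{ if }\operatorname{dist}(t,\tau)\ge R,$$
$$\|h\|_{C^r}\le CR^{j-r}\log^r\frac1{\eta R}.$$

**Proof:** In (a) and (b) take $h=(t-\tau)^j\chi((t-\tau)/R)\,e$, where $\chi$ is a smooth cutoff function.

In (c) put $\zeta=e^{2\pi i(t-\tau)}$, $a=\lceil1/R\rceil$, $b=\lceil\log_2(1/(\eta R^j))\rceil$ and
$$h=e\Big(\frac{\zeta-1}{2\pi i}\Big)^j\Big(\frac1a\sum_{l=0}^{a-1}\zeta^l\Big)^b.$$
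The average has modulus at most $1$, and at most $1/2$ when $\operatorname{dist}(t,\tau)\ge R$. This gives the pointwise bounds and $\|h\|\le R^j$. The degree is at most $j+ab$, so Bernstein's inequality gives the last bound. $\square$

The following lemma excludes every kind of degeneracy of the error curve that we shall meet. Its point is that a perturbation which is small in $L^1(\lambda)$ hardly moves the best approximation.

**Lemma 5** *Let $0\le j\le q$, and let $\tau,R,\eta$ be as in Lemma 4. Let $B$ be the set of $f\in G$ for which*
$$|E(\tau)|\ge\rho/2,\qquad|S^{(j)}(\tau)|\le\eta,\qquad\int_{\operatorname{dist}(t,\tau)<R}\operatorname{dist}(t,\tau)^j\,d\lambda(t)\le\eta,$$
*the last inequality holding for some dual solution (with $0^0=1$). Then*
$$\mathbb P(B)\lesssim\eta\,R^{j-r}\log^r\frac1{\eta R}.$$

**Proof:** Cover $B$ by the $2d$ subsets $B_e$ on which $e\cdot E(\tau)\ge\rho/(2\sqrt d)$, where $e$ is a signed coordinate vector. Fix $e$ and take $h$ from Lemma 4.

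Suppose that $f$ and $\tilde f=f+sh$ both belong to $B_e$, with $s>0$. We mark the quantities belonging to $\tilde f$ by a tilde, and use the dual solutions from the definition of $B$. Put $v=\tilde u-u$, so that $\tilde E=E+sh-v$.

Both $\int|h|\,d\lambda$ and $\int|h|\,d\tilde\lambda$ are at most $2\eta$. From $\mu(\tilde f)\le\tilde\rho=\tilde\mu(\tilde f)$ and $\tilde\mu(f)\le\rho$ we get $|\tilde\rho-\rho|\le2s\eta$. Furthermore,
$$\tilde\rho^2\ge\int|\tilde E|^2d\lambda=\rho^2+2\rho s\,\mu(h)+\int|sh-v|^2d\lambda.$$
Hence $\int|sh-v|^2d\lambda\lesssim s\eta$. By (3) and (2),
$$\|v\|_{C^q}\lesssim s\eta+\sqrt{s\eta}.$$

Now differentiate the identity
$$\tilde S-S=\tilde\rho^2-\rho^2-(sh-v)\cdot(E+\tilde E)$$
$j$ times at $\tau$. The term containing $h$ contributes $-s\,j!\,e\cdot(E+\tilde E)(\tau)$, whose modulus is $\gtrsim s$. The other terms on the right are $\lesssim s\eta+\sqrt{s\eta}$, and the left side is at most $2\eta$ in modulus. Thus
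$$s\le L^{C_1}\big(\eta+s\eta+\sqrt{s\eta}\big)$$
for a constant $C_1=C_1(q,r)$. If $\eta\le\frac12L^{-C_1}$, this forces $s\lesssim\eta$, and Lemma 1(i) gives the assertion. For larger $\eta$ the assertion is trivial. $\square$

**Proof of Theorem 2:** Let $f\in G$. For $0<w<1$ let $Q_w$ be the uniform grid of mesh $1/\lceil1/w\rceil$. It contains $\partial T$ and has at most $3/w$ points. Each of the first four steps discards a set of probability at most $L^{-2}$.

All scales $w$ below are so small that $2Aw\le3\rho^2/4$ on $G$. This ensures the condition $|E(\tau)|\ge\rho/2$ in every application of Lemma 5.

*Step 1: there are few zeros in a short interval.* Suppose that an interval of length $2w$ contains $q$ zeros of $S$. By Rolle's theorem, both $S^{(q-2)}$ and $S^{(q-1)}$ vanish somewhere in it. Hence $|S^{(q-2)}|\le4Aw^2$ throughout the interval, in particular at some $\tau\in Q_w$.

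Apply Lemma 5 with $j=q-2$, $\eta=4Aw^2$ and $R=w^{2/(q-2)}$. The integral condition holds automatically, since $R^j\le\eta$. Summing over $\tau$, the probability of our supposition is
$$\lesssim w^{3-2r/(q-2)}\log^r(1/w).$$
The exponent is positive by (7). We fix $w_0=L^{-C}$ so that this probability is at most $L^{-2}$ for $w=w_0$, and discard the event.

*Step 2: the zeros are nondegenerate.* Put $w_{i+1}=(w_i/L)^{C_2}$ for $0\le i<q$, where $C_2=C_2(q,r)$ is large, and let $\omega=w_q$. Then $\omega\gtrsim1$.

Let $t^*\in Z$. By Step 1, there is $i<q$ such that no zero has distance from $t^*$ in $(w_{i+1},w_i]$. Put $w=w_{i+1}$ and $R=w_i/2$. If $\operatorname{dist}(\tau,t^*)\le w$, then every zero within $R$ of $\tau$ is within $2w$ of $\tau$. The integral in Lemma 5 is therefore at most $(2w)^j$. We consider two events.

- Some zero $t^*$ is within $\omega$ of an endpoint $\tau$, and $|S'(\tau)|\le A\omega$. Then Lemma 5 applies with $j=1$ and $\eta=2Aw$.

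- Some zero $t^*$ is farther than $\omega$ from $\partial T$, and $S''(t^*)\le\omega^2$. Taylor's formula and $S(t^*\pm\omega)\ge0$ give $|S'''(t^*)|\le4A\omega$. So $|S''(\tau)|\le6Aw^2$ at a point $\tau\in Q_w$ within $w$ of $t^*$. Then Lemma 5 applies with $j=2$ and $\eta=6Aw^2$.

Summing over $i$ and $\tau$, the two events have total probability
$$\lesssim\sum_{i<q}w_{i+1}\,w_i^{-r}\log^r(1/w_{i+1}).$$
This is at most $L^{-2}$ if $C_2$ is large, and we discard both events.

Since $S'$ vanishes at an interior zero, no interior zero is now within $\omega$ of an endpoint. Also, $S''>\omega^2$ at interior zeros and $|S'|>\omega$ at endpoint zeros.

Put $R_0=\omega^2/(2A)$. Within distance $R_0$ of a zero $t^*$, we have $S''\ge\omega^2/2$ in the interior case and $|S'|\ge\omega/2$ in the endpoint case. In this neighbourhood, $t^*$ is therefore the only local minimum point of $S$, and
$$S(t)\ge\tfrac14\omega^2\operatorname{dist}(t,t^*)^2.\tag{9}$$
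In particular, distinct zeros are more than $R_0$ apart.

*Step 3: the weights and the remaining local minima.* Let $w=(R_0/L)^{C_3}$. Suppose that $t^*$ is a local minimum point of $S$ with $S(t^*)\le w^2$, and that some dual solution gives weight at most $w^2$ to the $R_0$-neighbourhood of $t^*$.

Choose $\tau\in Q_w$ within $w$ of $t^*$, with $\tau=t^*$ if $t^*$ is an endpoint. Then $S(\tau)\le2Aw^2$. Apply Lemma 5 with $j=0$, $R=R_0/2$ and $\eta=2Aw^2$, and sum over $\tau$. The probability of our supposition is $\lesssim wR_0^{-r}\log^r(1/w)$. This is at most $L^{-2}$ for large $C_3$, and we discard the event.

Every local minimum point with $S\le w^2$ now lies within $R_0$ of a point of $\operatorname{supp}\lambda\subset Z$, and so coincides with that point. Hence $Z=\operatorname{supp}\lambda$ and $\lambda_i>w^2$ for every dual solution.

The minimum of $S$ on $\{\operatorname{dist}(t,Z)\ge R_0\}$ is attained either at distance exactly $R_0$ from $Z$, or at a local minimum point where $S>w^2$. Together with (9), this proves (ii).

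*Step 4: independence of the active constraints.* Let $\alpha\in\mathbb R^k\setminus\{0\}$ with $\sum\alpha_i=0$. Put $m=\max|\alpha_i|/\lambda_i$ and $\psi(t_i)=\alpha_i/(m\lambda_i)$. Then $\int\psi\,d\lambda=0$, $\int\psi^2d\lambda\ge w^2$, and $\psi$ has Lipschitz constant at most $2/R_0$. We discard the exceptional set of Lemma 3 for $\varepsilon=w^2$. Since $\nabla_c\varphi(c,t_i)=-(y_i\cdot u^j(t_i))_j$, that lemma gives
$$\Big|\sum_i\alpha_i\nabla_c\varphi(c,t_i)\Big|\gtrsim|\alpha|\qquad\text{whenever }\sum_i\alpha_i=0.\tag{10}$$
In particular the dual solution is unique, which completes (i). The total probability of failure is at most $7L^{-2}\le1/L$.

*Step 5: the Jacobian.* Let $(\dot c,\dot\rho,\dot\lambda,\dot t)$ be mapped by the Jacobian to a vector of norm at most $1$. We must show that all its components are $\lesssim1$.

Put $a_i=\nabla_c\varphi(c,t_i)$. For interior points put $b_i=\nabla_c\partial_t\varphi(c,t_i)$ and
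$$s_i=-\partial_t^2\varphi(c,t_i)=S''(t_i)/(2\rho)\gtrsim1.$$
The last group of linearized equations gives $|\dot t_i-b_i\cdot\dot c/s_i|\lesssim1$. Eliminating $\dot t$, we obtain
$$\Big|H\dot c+\sum_i\dot\lambda_ia_i\Big|\lesssim1,\qquad\Big|\sum_i\dot\lambda_i\Big|\le1,\qquad|a_i\cdot\dot c-\dot\rho|\le1,\tag{11}$$
where
$$H=\sum_i\lambda_i\nabla_c^2\varphi(c,t_i)+\sum_{t_i\notin\partial T}\frac{\lambda_i}{s_i}\,b_ib_i^{\top},\qquad\|H\|\lesssim1.$$

Since $\sum\lambda_ia_i=0$, averaging the last relation in (11) gives $|\dot\rho|\le1$, and hence $|a_i\cdot\dot c|\le2$. Applying (10) to $\alpha_i=\dot\lambda_i-\lambda_i\sum_l\dot\lambda_l$ gives $|\dot\lambda|\lesssim1+|\dot c|$. The first relation in (11) then yields $\dot c^{\top}H\dot c\lesssim1+|\dot c|$.

On the other hand, with $v=u(\dot c,\cdot)$,
$$\rho\,\dot c^{\top}H\dot c\ge\sum_i\lambda_i\big(|v(t_i)|^2-(a_i\cdot\dot c)^2\big)\ge\int|v|^2d\lambda-4.$$
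By (3), $|\dot c|^2\lesssim1+|\dot c|$. Thus $|\dot c|\lesssim1$, and the bounds for $\dot\lambda$ and $\dot t$ follow. $\square$

We can now specify a version of Method I of [21]. It has a single parameter $w$.

**Method I:**

*Step I$_1$:* Compute $\hat c$ such that $\hat\rho=\max_{t\in Q_w}\varphi(\hat c,t)$ is within $w$ of its minimum over $c$.

*Step I$_2$:* Put $\delta=w^{1/7}$. Choose a maximal $\delta$-separated subset $\{\hat t_i\}$ of
$$Q'=\{t\in Q_w:\ \varphi(\hat c,t)\ge\hat\rho-w^{1/3}\}.$$
Replace every $\hat t_i$ that is within $\delta$ of an endpoint by that endpoint. Determine $\hat\lambda$ by least squares from the first line of (8), evaluated at $(\hat c,\hat t)$.

*Step I$_3$:* Apply Newton's method to (8), starting from $(\hat c,\hat\rho,\hat\lambda,\hat t)$.

We count real arithmetic operations, comparisons and square roots at unit cost. The same applies to evaluations of $f$, of the basis functions, and of their first two derivatives.

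**Theorem 3** *Under the assumptions of Theorem 2, there is $C_4=C_4(q,r)$ such that the following holds for $w=L^{-C_4}$, with probability at least $1-1/L$. Method I finds the correct number of extremal points, and its $m$-th Newton iterate satisfies*
$$\|u(c^{(m)},\cdot)-u\|\le2^{-2^m}.$$
*For every $0<\varepsilon\le1/16$, it computes the best approximation to accuracy $\varepsilon$ in*
$$L^C+O\big(D^3\log\log(1/\varepsilon)\big)$$
*operations.*

**Proof:** We work on the event of Theorem 2. In the estimates of the errors below, the constants do not depend on $w$.

For $w\le1/(4\pi n^2)$, inequality (2) gives $\|v\|\le2\max_{Q_w}|v|$ on $U$. Hence $\hat c$ and the minimizers of the discrete problem have norm $\lesssim1$. The discrete objective is convex with Lipschitz constant $\lesssim1$. The subgradient method therefore carries out Step I$_1$ in $(L/w)^C$ operations.

Let $\hat u=u(\hat c,\cdot)$. We have $\hat\rho\le\rho+w$ and $\rho\le\|f-\hat u\|\le\hat\rho+L^Cw$. By Theorem 1(ii),
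$$|\hat\rho-\rho|\lesssim w,\qquad\|\hat u-u\|\lesssim w^{1/2}.$$

For large $C_4$, the set $Q'$ thus contains every grid point within $w$ of $Z$. Conversely, $S\lesssim w^{1/3}$ on $Q'$. By Theorem 2(ii), every point of $Q'$ is within $L^Cw^{1/6}\le\delta/3$ of $Z$. We may also assume that distinct points of $Z\cup\partial T$ are more than $2\delta$ apart. Step I$_2$ then selects exactly one point near each $t_i$ and identifies the active endpoints correctly.

At the solution, the matrix of the least squares problem has smallest singular value $\gtrsim1$. Indeed, its columns, padded with zeros, are columns of the Jacobian. The computed matrix differs from it by $\lesssim\delta$, so $|\hat\lambda-\lambda|\lesssim\delta$. The whole starting vector is therefore within $L^C\delta$ of the solution $X^*$ of (8).

By (4), the Jacobian has Lipschitz constant $\lesssim1$ on a ball of radius $L^{-C}$ about $X^*$. By Theorem 2(iii), there is $K=L^C$ such that Newton's iterates satisfy
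$$|X_{m+1}-X^*|\le K|X_m-X^*|^2\qquad\text{whenever }|X_m-X^*|\le1/K.$$
We enlarge $K$ so that $\|u(c,\cdot)\|\le K|c|$ for all $c$. For large $C_4$ we have $|X_0-X^*|\le1/(2K)$, and hence $|X_m-X^*|\le K^{-1}2^{-2^m}$. The system has at most $3D+3$ unknowns, so each Newton step costs $O(D^3)$ operations. $\square$

## 4 Genericity aspects

Fix $p=2$, $d$, $q\in\mathbb N$, and a sequence $(U_n)$ of one of the types (a)–(c). Let $X^q$ be the closure of $\bigcup U_n$ in the norm $\|\cdot\|_{C^q}$. This is $C^q(T,\mathbb R^d)$ in (a) and (b). In (c) it consists of the $C^q$ functions on the circle that extend analytically to the disc. Write $\rho_n$ for the distance to $U_n$.

A universally measurable subset of $X^q$ is *prevalent* if some Borel probability measure on $X^q$ gives full measure to each of its translates [5], [11]. This is the usual meaning of "almost every" in a Banach space.

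**Theorem 4** *(i) There is $C=C(q)$ such that a prevalent set of $f\in X^q$ has the following properties for all $n\ge n_0(f)$. The best approximation from $U_n$ is strictly unique with constant $n^{-C}$. If $d=1$, it is strongly unique with constant $n^{-C}$. If $q\ge9$, the conclusions of Theorems 2 and 3 hold with $L=n^2$.*

*(ii) Let $(\varepsilon_n)$ be any sequence in $(0,1)$. For all $f$ in a dense $G_\delta$ subset of $X^q$, there are infinitely many $n$ for which some $v,v'\in U_n$ satisfy*
$$\max\{\|f-v\|,\|f-v'\|\}<(1+\varepsilon_n)\rho_n(f),\qquad\|v-v'\|>\rho_n(f)/3.\tag{12}$$
*For these $n$, the strong and strict uniqueness constants are at most $108\,\varepsilon_n$.*

**Proof:** (i) Let $f_0\in X^q$ be arbitrary and use the model (1) with $\sigma=1$. For large $n$ we may take $L=n^2$ in Theorems 1–3. The failure probabilities are summable, so the Borel-Cantelli lemma shows that $f_0+\xi$ almost surely has the stated properties. The exponent does not depend on $f_0$.

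(ii) Let $O_n$ be the set of $f\in X^q$ for which (12) has a solution. It is open, and invariant under addition of elements of $U_n$ and under multiplication by nonzero reals. We show that it is nonempty for $n\ge2$.

Choose $v\in U_n$ that has a zero and satisfies $\|v\|=1/2$. Given a small $\eta>0$, choose an interval $I\subset T$ on which $|v|\le\eta$. By a dimension count, some measure $\mu=\sum\lambda_iy_i\delta_{t_i}\in\mathcal D$ of norm $1$ is supported on at most $D+1$ interior points of $I$.

Apply Lemma 4, which does not use (7), at each $t_i$. Take $j=0$, $e=y_i$, tolerance $\eta/(D+1)$, and a radius so small that the neighbourhoods are disjoint and contained in $I$. The sum $f$ of the resulting functions satisfies
$$\|f\|\le1+\eta,\qquad|f|\le\eta\ \text{ outside }I,\qquad\rho_n(f)\ge\mu(f)\ge1-\eta.$$
Hence $\|f-v\|\le1+2\eta$, and for small $\eta$ the relations (12) hold with $v'=0$.

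By the invariance properties, the closure of $O_n$ contains $U_n$. So $\bigcup_{n\ge N}O_n$ is open and dense for every $N$, and Baire's theorem applies.

Finally, under (12) one of $v,v'$ is farther than $\rho_n(f)/6$ from any given best approximation. Inserting it in the definitions gives $\gamma\le6\varepsilon_n$ for strong uniqueness and $\gamma\le36(2\varepsilon_n+\varepsilon_n^2)$ for strict uniqueness. $\square$

The same Borel-Cantelli argument applies to Brownian motion, because adding a constant to $f$ does not affect $\gamma$. Thus the strong uniqueness constants of the best polynomial approximations to a Brownian path on $[0,1]$ are almost surely at least $n^{-C}$ for all large $n$.

Theorem 4 makes the warning in [21] precise. Near non-uniqueness of any prescribed severity is typical in the sense of category, while polynomial conditioning is typical in the sense of measure.

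We close with the limits of these results. The exponents, especially those of Section 3, are large, and we have not tried to optimize them or condition (7). Theorem 3 counts real operations, not bit operations. For $d\ge2$ we do not determine how often the best approximation is strongly unique; Theorem 3 does not need it to be. The proof of (3) depends on the division property. It does not cover the simultaneous approximation of a function and its derivatives considered in [21], or complex approximation on general curves.

## References

[1] Bartelt M.W., Schmidt D., *On Poreda's problem on the strong unicity constants*, J. Approx. Theory 33, 69–79 (1981).

[2] Beier R., Vöcking B., *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35, 855–881 (2006).

[3] Blatt H.-P., *On strong uniqueness in linear complex Chebyshev approximation*, J. Approx. Theory 41, 159–169 (1984).

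[4] de Branges L., *The Bernstein problem*, Proc. Amer. Math. Soc. 10, 825–832 (1959).

[5] Christensen J.P.R., *On sets of Haar measure zero in abelian Polish groups*, Israel J. Math. 13, 255–260 (1972).

[6] Drusvyatskiy D., Ioffe A.D., Lewis A.S., *Generic minimizing behavior in semi-algebraic optimization*, SIAM J. Optim. 26, 513–534 (2016).

[7] Dunagan J., Spielman D.A., Teng S.-H., *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program. 126, 315–350 (2011).

[8] Gehlen W., *On a conjecture concerning strong unicity constants*, J. Approx. Theory 101, 221–239 (1999).

[9] Henry M.S., Roulier J.A., *Lipschitz and strong unicity constants for changing dimension*, J. Approx. Theory 22, 85–94 (1978).

[10] Hettich R., Zencke P., *Numerische Methoden der Approximation und semi-infiniten Optimierung*, Teubner, Stuttgart (1982).

[11] Hunt B.R., Sauer T., Yorke J.A., *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27, 217–238 (1992).

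[12] Jongen H.Th., Jonker P., Twilt F., *Nonlinear Optimization in $\mathbb R^n$ II*, Peter Lang, Frankfurt (1986).

[13] Kahane J.-P., *Some Random Series of Functions*, 2nd ed., Cambridge University Press (1985).

[14] Kroó A., Pinkus A., *Strong uniqueness*, Surveys in Approximation Theory 5, 1–91 (2010).

[15] Newman D.J., Shapiro H.S., *Some theorems on Chebyshev approximation*, Duke Math. J. 30, 673–681 (1963).

[16] Poreda S.J., *Counterexamples in best approximation*, Proc. Amer. Math. Soc. 56, 167–171 (1976).

[17] Singer I., *Best Approximation in Normed Linear Spaces by Elements of Linear Subspaces*, Springer, Berlin (1970).

[18] Sipoş A., *Bounds on strong unicity for Chebyshev approximation with bounded coefficients*, arXiv:1904.10284.

[19] Spagl C., *On complex valued functions with strongly unique best Chebyshev approximation*, J. Approx. Theory 74, 16–27 (1993).

[20] Spielman D.A., Teng S.-H., *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51, 385–463 (2004).

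[21] Still G.J., *Solving vector-valued approximation problems by semi-infinite optimization: Numerical and genericity aspects*, Department of Applied Mathematics, University of Twente.

[22] Tang T., Lim L.-H., *Semidefinite programming is almost always polynomial time*, arXiv:2612.27844.

[23] Xu H.-K., *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16, 1127–1138 (1991).
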